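# On the Number of Moments That Determine an Expected Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected prediction of a circuit classifier is hard to compute, while the moments of its score are tractable. Khosravi et al. (2019) therefore proposed to approximate the former from the latter. We ask how many moments are needed to determine the expected prediction within $\varepsilon$ when the weights may be arbitrarily large. For general circuit pairs on $n$ features and small constant $\varepsilon$, the answer is $\Theta(2^n)$. For logistic regression under a smoothed naive Bayes distribution, it is
$$(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))},$$
independently of the weights and of $n$. The upper bound extends to regression circuits in which each feature interacts with boundedly many others. With an extra factor $\sqrt n$, which is necessary, it also holds for every probabilistic circuit with noisy inputs. Gauss quadrature attains these bounds. The lower bound holds for uniform features and weights of $\mathrm{polylog}(1/\varepsilon)$ bits, so a number of moments polynomial in the input size and $1/\varepsilon$ is not enough.

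## 1 Introduction

Predicting with missing features, or examining a model on a sub-population, requires averaging the model's output over a distribution of inputs. Khosravi et al. [11] showed that this is tractable when the model is a regression circuit and the distribution is a probabilistic circuit on the same vtree. Their algorithm MC₂ returns any moment of the model's score exactly.

A classifier applies a sigmoid to the score, and its expectation is #P-hard even for logistic regression on uniform inputs [21]. The remedy proposed in [11] is to expand the sigmoid in a Taylor series and insert the moments. The same paper compares sub-populations through the mean and variance of their scores. Both uses assume that a moderate number of moments describes the distribution of predictions well.

In this work, we study that assumption. Polynomial approximation of the sigmoid justifies it only when the number of moments grows with the range of the score, which can be exponential in the input size. The central limit theorem justifies it only when no weight dominates.

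We prove that for logistic regression, and for circuits with bounded feature interactions, neither restriction is needed as long as the features carry some noise. We then prove a matching lower bound, which is slightly superpolynomial in $1/\varepsilon$. Lastly, we show that exponentially many moments can be needed once either assumption is dropped.

## 2 Moments as a summary of a discriminative model

Let $\mathbf X=(X_1,\dots,X_n)$ be Boolean features with distribution $p$, let $g:\{0,1\}^n\to\mathbb R$ be a score, and put $S=g(\mathbf X)$. We write $M_j(g,p)=\mathbb E[S^j]$. The *expected prediction* is $\mathbb E[\sigma(S)]$, where $\sigma(t)=1/(1+e^{-t})$.

Define $K_\varepsilon(g,p)$ as the least $k$ such that every real random variable $Y$ with $\mathbb E[Y^j]=M_j(g,p)$ for all $j\le k$ satisfies
$$\sup_\theta\big|\Pr[Y\le\theta]-\Pr[S\le\theta]\big|\le\varepsilon .$$
Integrating over level sets then gives $|\mathbb E\gamma(Y)-\mathbb E\gamma(S)|\le\varepsilon$ for every monotone $\gamma:\mathbb R\to[0,1]$. This covers the sigmoid and all hard thresholds.

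Our lower bounds take a more concrete form. A *$k$-twin* of $p$ is a distribution $p'$ on the same features with $M_j(g,p')=M_j(g,p)$ for all $j\le k$. It need not have a small circuit. If the expected predictions under $p$ and $p'$ differ by more than $\varepsilon$, then $K_\varepsilon(g,p)>k$. Moreover, any estimator that sees only $g$ and the first $k$ moments errs by more than $\varepsilon/2$ on one of the two.

There is one easy upper bound:
$$K_\varepsilon(g,p)\le 2\,|\mathrm{supp}(S)|\le 2^{n+1}. \tag{1}$$
Indeed, let $P$ be the monic polynomial whose roots are the values of $S$. Matching moments forces $\mathbb E[P(Y)^2]=0$, so $Y$ takes only those values. Interpolation then determines their probabilities.

## 3 Local and noisy circuits

**Circuit pairs.** We use probabilistic circuits (PCs) and regression circuits (RCs) as defined in [11, 14]. For a pair with $s_p$ and $s_g$ edges on a common vtree, MC₂ computes the first $k$ moments with $O(k^2s_ps_g)$ arithmetic operations. Linear scores and fully factorized distributions have linear-size circuits on every vtree.

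**Local regression circuits.** Every score has a unique expansion $g(\mathbf x)=\sum_T c_Tx_T$, where $x_T=\prod_{i\in T}x_i$. Two features are *neighbors* if they both belong to some $T$ with $c_T\ne0$. We call $g$ *$\Delta$-local* if every feature has at most $\Delta$ neighbors. Logistic regression is the case $\Delta=0$. Sums of arbitrary functions of short windows of features are also local.

**Noisy probabilistic circuits.** A fully factorized distribution is *$\eta$-balanced* if $\Pr[X_i=1]\in[\eta,1-\eta]$ for all $i$. A distribution is *$\eta$-noisy* if it is a mixture of any number of $\eta$-balanced ones. Smoothed naive Bayes models are examples. So is any PC in which each literal has been replaced by an OR gate that flips it with probability $\eta$.

**Classical tools.** Write $\mathrm e(t)=e^{2\pi it}$ and $\mathbb T=\mathbb R/\mathbb Z$, and let $\|t\|$ be the distance from $t$ to the nearest integer.

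The Chebyshev–Markov–Stieltjes inequality [1, Theorems 2.5.2 and 2.5.4] states the following. If $Y$ and $S$ have the same first $2k$ moments, then every real polynomial $W$ of degree at most $k$ with $W(\theta)=1$ satisfies
$$\big|\Pr[Y\le\theta]-\Pr[S\le\theta]\big|\le\mathbb E[W(S)^2]. \tag{2}$$
When $S$ takes at most $k$ values, the left side is zero by the argument for (1).

Esseen's inequality [5] provides an absolute constant $C_0$ such that, for all $\theta$,
$$\Pr[|S-\theta|\le1]\le C_0\int_0^1|\mathbb E\,\mathrm e(\xi S)|\,d\xi. \tag{3}$$

## 4 How many moments a circuit pair needs

Our main result is a bound that does not involve the weights, together with a matching lower bound.

**Theorem 1.** *For every $\eta\in(0,\frac12]$ and $\Delta\ge0$ there is a constant $C$ with the following property. Let $g$ be $\Delta$-local with arbitrary real weights, let $0<\varepsilon\le\frac14$, and put $d=\log_2(1/\varepsilon)$.*

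*(a) If $p$ is a mixture of $m$ $\eta$-balanced distributions, then $K_\varepsilon(g,p)\le(d+m)^{C(d+m)}$.*

*(b) If $p$ is any $\eta$-noisy distribution, then $K_\varepsilon(g,p)\le\sqrt n\;d^{\,Cd}$.*

**Theorem 2.** *Let $\varepsilon$ be sufficiently small and $d=\log_2(1/\varepsilon)$. There is a logistic regression on $n=O(d\log d)$ features, with weights of $O(n^4)$ bits, for which the uniform distribution has a $d^{\,\Omega(d)}$-twin whose expected prediction differs by more than $\varepsilon$.*

For fixed $\eta$, $\Delta$ and $m$, the worst case of $K_\varepsilon$ is therefore $d^{\Theta(d)}=(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$. We outline the arguments next. Complete proofs are in the Supplement.

### 4.1 Upper bound: counting scales

By (2), we need a polynomial that equals 1 at $\theta$ and is small at most values of the score. These values may form clusters at vastly different distances from each other, so we cannot afford to control the polynomial on an interval that contains them all.

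The relevant quantity is the number of orders of magnitude among the distances. Let $\beta=\sqrt2$, and call $[\beta^j,\beta^{j+1})$ the *$j$-th scale*, for $j=0,1,\dots$

**Proposition 1.** *Let $F\subset[1,\infty)$ be a compact set containing $[1,2]$. Suppose that the differences of elements of $F\cup\{0\}$ meet at most $\ell$ scales. Then there is an even polynomial $P$ of degree at most $2^{10\ell+7}$ with*
$$P(0)=1,\qquad 0\le P(t)\le1-t^2/2\ \text{ on }[0,1],\qquad |P|\le1/2\ \text{ on }F.$$

We apply this at a resolution where intervals have probability $O(\varepsilon)$. The score becomes spread out only at about this resolution, which imposes arithmetic structure on its weights. The next proposition converts that structure into a bound on the number of scales. A *doubling sequence* is a sequence of positive numbers with $z_{i+1}\ge2z_i$.

**Proposition 2.** *Let $w_1,\dots,w_N$ be integers, let $R$ be their set of subset sums, and let $d\ge2$. Suppose that $\{\xi\in\mathbb T:\sum_i\|w_i\xi\|^2\le d\}$ has measure at least $2^{-d}$. Then $\log|R|=O(d\log d)$, and every doubling sequence in $R+R-R-R$ has length $O(d\log d)$. The constants are absolute.*

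Locality and noise connect the score to this hypothesis.

**Proposition 3.** *Let $g$ be $\Delta$-local and $p$ be $\eta$-noisy. There is $\kappa=\kappa(\eta,\Delta)>0$ such that*
$$|\mathbb E\,\mathrm e(\xi S)|\le e^{-\kappa f(\xi)},\qquad\text{where } f(\xi)=\sum_{T\ne\emptyset}\|c_T\xi\|^2 .$$

Together these give $O(d\log d)$ scales, and hence degree $2^{O(d\log d)}$.

### 4.2 Lower bound: moving mass without changing moments

To build a twin, we move mass across the decision threshold within one cluster of scores. We then restore the moments by tiny changes at distant scores. Below, $\delta_t$ is the point mass at $t$, and $\|\cdot\|_1$ is the total absolute mass of a signed measure.

**Proposition 4.** *Let $p$ be uniform on $n\ge3$ features. Suppose that, conditioned on an event of probability $\omega$, the score $g$ is uniform on $\{0,\dots,N-1\}$, where $N\ge4$ is even. Suppose also that for each integer $0\le t<N/2$ there is a signed measure $\nu_t$ on the range of $g$ that annihilates all polynomials of degree at most $k$ and satisfies*
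$$\|\nu_t-(\delta_{N-1}-\delta_t)\|_1\le4^{-n}.$$
*Then, for the score $g-(N-1)/2$, the distribution $p$ has a $k$-twin whose expected prediction is larger by at least $\omega/16$.*

For Theorem 2, we use $10L$ features to place $2L^2$ further clusters at each of $L$ orders of magnitude. Each order of magnitude multiplies the number of moments we can restore by $L$. This gives $k\ge L^L$, while the central cluster still has probability $2^{-10L}$.

### 4.3 Beyond local and noisy circuits

It is natural to ask whether Theorem 1 extends to all circuit pairs that MC₂ accepts. It does not, and the factor $\sqrt n$ cannot be improved either.

**Theorem 3.**

*(a) For $n\ge3$, there is an RC of size $O(n)$ with $O(n)$-bit weights for which the uniform distribution has a $(2^{n-1}-2)$-twin whose expected prediction differs by at least $1/32$.*

*(b) The same holds for a logistic regression on $2n-1$ features, with the uniform distribution replaced by a two-class naive Bayes distribution with parameters in $\{0,\frac12,1\}$.*

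*(c) For $n\ge120^2$ and $g=\sum_iX_i-n/2$, there are two $\frac14$-noisy distributions that are $\lfloor\sqrt n/120\rfloor$-twins and whose expected predictions differ by at least $1/2$.*

Thus (1) is tight up to a constant factor for general pairs. In part (a), the failure of locality is caused by a single feature that interacts with all the others.

## 5 Using the moment bounds

### 5.1 Classification with missing values

The sigmoid has poles at $\pm i\pi$, so its Taylor series around $\alpha$ diverges at scores farther than $\sqrt{\alpha^2+\pi^2}$ from $\alpha$. Gauss quadrature [7] uses the same moments without this restriction:

1. Run MC₂ on $g$ and $p(\cdot\mid\mathbf x^o)$, where $\mathbf x^o$ is the observation, to obtain $2k$ moments.
2. Compute the nodes $y_i$ and weights $q_i$ of the $k$-point Gauss rule. If the score takes fewer than $k$ values, the construction stops early and returns its exact distribution.
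3. Output $\sum_iq_i\,\sigma(y_i)$.

The Gauss rule is a probability distribution with the correct first $2k-1$ moments. Its error is therefore at most $\varepsilon$ once $2k-1\ge K_\varepsilon$.

Observing features only reweights the components of $p$, and it creates no new neighbors in $g$. Hence Theorem 1 supplies one value of $k$ that works for every observation and every pattern of missing features.

### 5.2 Comparing sub-populations

Let two sub-populations be defined by partial assignments, with $g$ local and $p$ noisy. If their scores agree on the number of moments given by Theorem 1, then their acceptance rates differ by at most $\varepsilon$ at every threshold. Theorem 3 shows that, without these assumptions, exponentially many equal moments do not certify such parity.

## 6 Related Work

The moment algorithm and the Taylor approximation are due to Khosravi et al. [11], who give no error bound. Later work strengthened their hardness result [21] and extended the list of tractable circuit queries [22]. Expected predictions can also be approximated by sampling or, for linear scores on independent features, by knapsack counting [8]. Those methods use more than the moments, so our lower bounds do not apply to them.

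For distributions on $[-B,B]$, $k$ moments determine the distribution within Wasserstein distance $O(B/k)$ [13, 17]. This bound depends on the size of the weights.

The closest earlier results come from pseudorandomness. Benjamini, Gurel-Gurevich and Peled [2] used (2) to show that $O(\varepsilon^{-2})$ moments suffice for the majority function. The univariate polynomials of Diakonikolas et al. [4] show that $\tilde O(\varepsilon^{-2})$ moments suffice for uniform features and *regular* weights, meaning $|w_i|\le\varepsilon\|w\|_2$. For arbitrary weights, their proof conditions on the heaviest features and so needs joint moments of the features. Klivans and Meka [12] also work with joint moments. Theorem 1 removes the regularity assumption while using the moments of the score alone. Theorem 2 shows that the polynomial bound of [4] does not survive this change. We follow [4] in using an extremal polynomial and in balancing its growth against tail bounds.

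Proposition 2 is a tool of inverse Littlewood–Offord type. Averaging over a Fourier level set follows Nguyen and Vu [18], and dissociated subsets are used as in Tao and Vu [20]. Jain, Sah and Sawhney [10] study the related question of counting subset sums under concentration. The $O(N\log N)$ bound on doubling sequences of subset sums of $N$ numbers is due to Goemans, and its tightness to Goldmann; see [6, 19]. The weights in Theorem 2 adapt Lindström's Möbius construction for coin weighing [15], and are in the spirit of Håstad's threshold functions with large weights [9].

## 7 Conclusion

We determined, up to the constant in the exponent, how many moments fix the expected prediction of a local circuit under a smoothed naive Bayes distribution. We also found the optimal dependence on $n$ for noisy PCs and for general circuit pairs. The results concern exact moments, which MC₂ provides in rational arithmetic, and our constants are too large to guide a practical choice of $k$. The best constant in the exponent, and the effect of rounding the moments, remain open.

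---

# Supplement

## A Proofs

### A.1 Proof of Proposition 1

Let $k=2^{10\ell+6}$. Among polynomials $Q$ of degree at most $k$ with $Q(0)=1$, choose one that minimizes $h=\max_{t\in F}|Q(t^2)|$. Since $F$ is infinite, $h>0$.

The functions $u,u^2,\dots,u^k$ form a Haar system on $(0,\infty)$. By the alternation theorem [3, Chapter 3], there are *nodes* $t_0<\dots<t_k$ in $F$ at which $Q(t_i^2)=\pm h$ with alternating signs. So $Q$ has $k$ real roots, all larger than 1, and is therefore positive and convex on $[0,1]$. If $h\le1/2$, convexity gives $Q(u)\le1-u/2$ on $[0,1]$, and $P(t)=Q(t^2)$ is as required.

Interpolate $Q(0)$ from the points $t_i^2$. The $i$-th Lagrange coefficient is $\prod_{j\ne i}(1-t_i^2/t_j^2)^{-1}$, which has sign $(-1)^i$. Hence
$$1=h\sum_i\prod_{j\ne i}|1-t_i^2/t_j^2|^{-1}.$$
It thus suffices to find one node $t$ with
$$\sum_{t'\ne t}\psi(t')\le-2,\qquad\text{where }\psi(t')=\log_\beta|1-t^2/t'^2| \tag{4}$$
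and $t'$ ranges over the other nodes.

**Choosing the node.** Call an integer $j$ *active* if $j<0$, or if the $j$-th scale contains a difference of elements of $F\cup\{0\}$. For $j\ge0$, let $n_j$ be the number of nodes in the $j$-th scale, and let $a(j)$ be the number of active integers in $[0,j)$. Note that $n_j=0$ unless $j$ is active.

Choose $J\ge0$ to maximize $n_J256^{-a(J)}$, and put $N=n_J$. Some scale contains at least $k/\ell$ nodes, so $N\ge k/(\ell\,256^\ell)\ge2^{\ell+6}$.

Let $G_J$ be the set of nodes in scale $J$. We construct $G_J\supseteq G_{J-1}\supseteq\dots\supseteq G_{-4}$ with $\operatorname{diam}G_j<\beta^j$. If $j$ is inactive, then $G_{j+1}$ already has diameter less than $\beta^j$, and we set $G_j=G_{j+1}$. Otherwise we bisect the interval spanned by $G_{j+1}$ and keep a half that contains at least half of its nodes.

For $-1\le j<J$, let $e_j\le\ell$ be the number of active integers strictly between $j$ and $J$. Then
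$$|G_{j-3}|\ge N2^{-e_j-4}\ge4 .$$
Fix any $t\in G_{-4}$. We split the sum in (4) by the scale of $t'$.

**Scales above $J$.** Here $t'>t$, so $\psi(t')\le0$.

**Scale $J$.** Here $t^2/t'^2<2$, so again $\psi(t')\le0$. Moreover,
$$|1-t^2/t'^2|=|t-t'|\,\frac{1+t/t'}{t'}\le\beta^{3-J}|t-t'| .$$
If $t'\in G_{j-3}$, this gives $\psi(t')\le-(J-j)$. As the sets are nested, $-\psi(t')$ is at least the number of $j\in[-1,J)$ with $t'\in G_{j-3}$. The total contribution of this scale is at most
$$-\sum_{j=-1}^{J-1}(|G_{j-3}|-1)\le-3-\sum_{j=0}^{J-1}N2^{-e_j-5}.$$

**Scales below $J$.** A node in scale $i<J$ has $\psi(t')\le2(J+1-i)\le4(J-i)$. These nodes therefore contribute at most $4\sum_{j=0}^{J-1}\sum_{i=0}^jn_i$.

By the choice of $J$, we have $n_i\le N256^{-(a(J)-a(i))}$. As $i$ ranges over the active integers in $[0,j]$, the numbers $a(J)-a(i)$ are distinct and at least $e_j+1$. So the contribution is at most
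$$4\sum_{j=0}^{J-1}2N\,256^{-e_j-1}\le\sum_{j=0}^{J-1}N2^{-e_j-5}.$$

The three contributions add up to at most $-3$, which proves (4). ∎

### A.2 Proof of Proposition 2

Discard the zero weights, and assume that some weight remains. Let $E$ be the set in the hypothesis. We first show that
$$B=\Big\{\xi\in\mathbb T:\sum_i\|w_i\xi\|\le\tfrac1{32}\Big\}\quad\text{has measure }|B|\ge d^{-O(d)}. \tag{5}$$

Call integers $z_1,\dots,z_q$ *dissociated* if no nontrivial combination with coefficients in $\{-1,0,1\}$ vanishes. For such integers and any real $a$, expanding the product shows that
$$\int_{\mathbb T}\prod_i(1+a\cos2\pi z_i\xi)\,d\xi=1. \tag{6}$$

**A small basis.** Order the weights so that the mean of $\|w_i\xi\|^2$ over $E$ is non-increasing in $i$. These means sum to at most $d$, so the $i$-th is at most $d/i$.

Scan $i=N,N-1,\dots,1$, and put $i$ into $I$ unless $w_i$ is a $\{-1,0,1\}$-combination of the weights already chosen. The chosen weights are dissociated. Each $w_i$ is such a combination of the $w_j$ with $j\in I$ and $j\ge i$, so
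$$\sum_i\|w_i\xi\|\le\sum_{j\in I}j\,\|w_j\xi\|. \tag{7}$$

Let $D=|I|$. Since $1-y\ge e^{-3y}$ on $[0,\frac23]$, we have
$$1+\tfrac12\cos2\pi x=\tfrac32\big(1-\tfrac23\sin^2\pi x\big)\ge\tfrac32e^{-20\|x\|^2}.$$
Restricting the integral (6) to $E$ gives $(3/2)^De^{-20d}2^{-d}\le1$. Thus $D=O(d)$.

**Leading digits.** The mean of $\sum_{j\in I}j\|w_j\xi\|^2$ over $E$ is at most $Dd$. By Markov's inequality, there is a set $E'$ of measure at least $2^{-d-1}$ on which $\|w_j\xi\|\le\sqrt{2Dd/j}$ for all $j\in I$. A maximal family of disjoint translates of $E'$ has at most $2^{d+1}$ members. By maximality, the corresponding translates of $E'-E'$ cover $\mathbb T$.

Let $s_j$ be the least integer with $4^{s_j}\ge32Dj$, and let $Y_j(\xi)$ be the first $s_j$ binary digits of $w_j\xi\bmod1$. On a translate of $E'-E'$, the point $w_j\xi$ stays in an arc of length $4\sqrt{2Dd/j}$. So $Y_j$ takes at most $64D\sqrt d+2$ values there.

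Hence $Y=(Y_j)_{j\in I}$ takes $d^{O(d)}$ values in all. For uniform $\xi$, its Shannon entropy in bits is $\mathsf H(Y)=O(d\log d)$.

**Doubling the number of digits.** Let $Y'_j$ be the first $2s_j$ digits of $w_j\xi\bmod1$, so that $Y'_j=(Y_j(\xi),Y_j(2^{s_j}\xi))$. If $i>j$, then $s_i\ge s_j$, and so $Y'_i$ determines both $Y_i(\xi)$ and $Y_i(2^{s_j}\xi)$. Therefore
$$\mathsf H(Y'_j\mid Y'_{>j})\le\mathsf H\big(Y_j(\xi)\mid Y_{>j}(\xi)\big)+\mathsf H\big(Y_j(2^{s_j}\xi)\mid Y_{>j}(2^{s_j}\xi)\big)=2\,\mathsf H(Y_j\mid Y_{>j}).$$
The equality holds because $2^{s_j}\xi$ is also uniform on $\mathbb T$. Summing over $j\in I$ gives $\mathsf H(Y')\le2\mathsf H(Y)$.

Some value of $Y'$ is therefore taken on a set of measure at least $2^{-\mathsf H(Y')}\ge d^{-O(d)}$. The difference $\xi$ of any two points of this set satisfies $\|w_j\xi\|\le4^{-s_j}\le1/(32Dj)$ for all $j\in I$. By (7), it lies in $B$. This proves (5).

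**Consequences.** For $u\in R$ and $\xi\in B$ we have $\|u\xi\|\le1/32$. Parseval's identity gives
$$|R|=\int_{\mathbb T}\Big|\sum_{u\in R}\mathrm e(u\xi)\Big|^2d\xi\ge\tfrac12|B|\,|R|^2,$$
so $|R|\le2/|B|$.

A doubling sequence $z_1,\dots,z_q$ in $R+R-R-R$ is dissociated, because each term exceeds the sum of the earlier ones. On $B$ we have $\|z_i\xi\|\le1/8$. So (6) with $a=1$ gives $(3/2)^q|B|\le1$. Both claims now follow from (5). ∎

### A.3 Proof of Proposition 3

By the triangle inequality, we may assume that $p$ is $\eta$-balanced. Let $\partial_ig=\sum_{T\ni i}c_Tx_{T\setminus\{i\}}$, which depends only on the neighbors of $i$. Put $m_i=\max_{\mathbf x}\|\xi\,\partial_ig(\mathbf x)\|^2$.

At most $2^\Delta$ sets $T\ni i$ have $c_T\ne0$. By Möbius inversion, each such $c_T$ is a signed sum of at most $2^\Delta$ values of $\partial_ig$. Hence $f(\xi)\le8^\Delta\sum_im_i$.

Greedily color the features with $\Delta^2+1$ colors so that features of the same color are not neighbors and have no common neighbor. Some color class $I$ satisfies
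$$\sum_{i\in I}m_i\ge\frac{f(\xi)}{8^\Delta(\Delta^2+1)}.$$

Given the features outside $I$, the score is a constant plus $\sum_{i\in I}X_i\,\partial_ig$. For $q\in[\eta,1-\eta]$,
$$|1-q+q\,\mathrm e(x)|=\sqrt{1-4q(1-q)\sin^2\pi x}\le1-4\eta\|x\|^2 .$$
The variables $\partial_ig(\mathbf X)$ for $i\in I$ are independent, and each takes each of its values with probability at least $\eta^\Delta$. Therefore
$$|\mathbb E\,\mathrm e(\xi S)|\le\prod_{i\in I}\mathbb E\big[1-4\eta\|\xi\,\partial_ig(\mathbf X)\|^2\big]\le\exp\Big(-4\eta^{\Delta+1}\sum_{i\in I}m_i\Big).$$
This proves the claim with $\kappa=4\eta^{\Delta+1}/(8^\Delta(\Delta^2+1))$. ∎

### A.4 Proof of Theorem 1

Implicit constants depend only on $\eta$ and $\Delta$. Let $\bar d=d+m$ in case (a) and $\bar d=d$ in case (b). Increasing affine maps of the score do not change $K_\varepsilon$, so we assume $c_\emptyset=0$. Put
$$\rho=\frac{\varepsilon}{2C_0+4},\qquad\Phi(r)=\int_0^1e^{-\kappa f(\xi/r)}\,d\xi .$$

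**Step 1: splitting the score.** We claim that there is $A=2^{O(d)}$, with $A\ge1$, for which the following holds. Whenever $\Phi(r)\ge\rho$, we can write $S/r=U+V$ so that:

- $U$ takes values in a finite set $R$. Both $\log|R|$ and the length of every doubling sequence in $R+R-R-R$ are $O(\bar d\log\bar d)$.
- In case (a), $(\mathbb E|V|^q)^{1/q}\le A\sqrt q$ for all $q\ge1$. In case (b), $|V|\le A\sqrt n$.

To prove this, rescale so that $r=1$, and let $\lambda=\ln(2/\rho)/\kappa=O(d)$. The set $E=\{\xi\in[0,1]:f(\xi)\le\lambda\}$ has measure at least $\rho/2$.

For $c\ne0$, the set $\{\xi\in[0,1]:\|c\xi\|\le\tau\}$ has measure at most $4\tau/\min(1,|c|)$. Taking $\tau=\rho\min(1,|c|)/16$ shows that the mean of $\|c\xi\|^2$ over $E$ is at least $\rho^2\min(1,c^2)/512$. Consequently
$$\sum_T\min(1,c_T^2)\le512\lambda/\rho^2\le J^2$$
for a positive integer $J=2^{O(d)}$.

Set $w_T=0$ if $|c_T|\le1$. Otherwise let $w_T$ be an integer nearest to $Jc_T$. Put $e_T=c_T-w_T/J$. At most $J^2$ sets have $|c_T|>1$, and each of these has $|e_T|\le1/(2J)$. It follows that
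$$\sum_Te_T^2\le J^2+1,\qquad\text{and}\qquad\sum_T\|w_T\xi/J\|^2\le2\lambda+1\ \text{ for all }\xi\in E .$$
The points $\xi/J$ with $\xi\in E$ form a subset of $\mathbb T$ of measure at least $\rho/(2J)=2^{-O(d)}$.

In case (b), take $U=\sum_Tw_TX_T/J$ and $V=\sum_Te_TX_T$. Let $R$ consist of the subset sums of the $w_T$, divided by $J$. Proposition 2 applies with parameter $O(d)$. At most $2^\Delta n$ coefficients are nonzero, so the Cauchy–Schwarz inequality bounds $|V|$ as claimed.

In case (a), let $\mu_a$ be an integer nearest to the mean of $\sum_Te_TX_T$ in mixture component $a$. When component $a$ is drawn, add $\mu_a$ to the $U$ above and subtract it from $V$. Append $J\mu_1,\dots,J\mu_m$ to the list of weights that defines $R$. This raises the sum of squares by at most $m/4$, so Proposition 2 applies with parameter $O(d+m)$.

Within a component, changing feature $i$ changes $V$ by at most $b_i=\sum_{T\ni i}|e_T|$, and
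$$\sum_ib_i^2\le2^\Delta(\Delta+1)\sum_Te_T^2=2^{O(d)}.$$
McDiarmid's inequality [16] bounds the probability that $V$ deviates from its mean in that component by more than $t$ by $2\exp(-2t^2/\sum_ib_i^2)$. This mean is at most $1/2$ in absolute value. The moment bound follows, and the claim is proved.

**Step 2: choosing the resolution.** Suppose first that $\Phi(r)>\rho$ for all $r>0$. Version (b) of the claim applies in both cases. It shows that, for every $r$, the support of $S$ is covered by $d^{O(d)}$ intervals of length $2A\sqrt n\,r$. Letting $r\to0$ shows that the support has $d^{O(d)}$ points, and (1) finishes the proof.

Otherwise $\Phi(r)=\rho$ for some $r$, because $\Phi$ is continuous and tends to 1 as $r\to\infty$. Rescale so that $r=1$, and write $S=U+V$ as in Step 1. By (3) and Proposition 3,
$$\Pr[|S-\theta|\le1]\le C_0\rho\qquad\text{for all }\theta. \tag{8}$$

**Step 3: a polynomial with a peak at $\theta$.** Let $\Lambda\ge1$ be chosen below, and put $\Omega=R+[-\Lambda,\Lambda]$. Fix $\theta\in\Omega$ and $u_0\in R$ with $|\theta-u_0|\le\Lambda$. Define
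$$F=\big(\{|u-u_0|/\Lambda:u\in R\}+[-2,2]\big)\cap[1,\infty).$$
Then $F\supseteq[1,2]$, and $|t-\theta|/\Lambda\in[0,1]\cup F$ for all $t\in\Omega$.

Every positive difference of elements of $F\cup\{0\}$ is within 4 of $z/\Lambda$ for some $z\ge0$ in $R+R-R-R$. If the difference is at least 16, then $z/\Lambda$ is between $3/4$ and $5/4$ times the difference.

Among the scales in $[16,\infty)$ that contain a difference, pick every fifth, and one difference from each. Consecutive picks have ratio greater than 4, so the corresponding numbers $z$ form a doubling sequence. Only eight scales lie below 16. The differences thus meet $O(\bar d\log\bar d)$ scales.

Proposition 1 now gives a polynomial $P$ of degree at most $D=\bar d^{\,O(\bar d)}$. The integer $D$ does not depend on $\theta$ or $\Lambda$.

**Step 4: narrowing the peak.** Choose an integer $h$ and the radius $\Lambda$ as follows, where $k=Dh$:

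- In case (a), $h=\lceil128A^2D/\rho\rceil$ and $\Lambda=4A\sqrt{2k}$.
- In case (b), $\Lambda=4A\sqrt n$ and $h=\lceil2\Lambda/\sqrt\rho\,\rceil$.

In both cases,
$$4\Lambda^2/h^2\le\rho,\qquad\mathbb E\big[(2|V|/\Lambda)^{2k}\big]\le4^{-k}\le\rho. \tag{9}$$

The Fejér polynomial $\mathcal F$, of degree $h-1$, is defined by
$$\mathcal F(\cos\varphi)=\left(\frac{\sin(h\varphi/2)}{h\sin(\varphi/2)}\right)^2 .$$
It satisfies $\mathcal F(1)=1$, and $0\le\mathcal F(y)\le\min\{1,\,2/(h^2(1-y))\}$ on $[-1,1)$.

Let $W(t)=\mathcal F\big(P((t-\theta)/\Lambda)\big)$. Then $\deg W\le k$, $W(\theta)=1$, and $0\le W\le1$ on $\Omega$. If $t\in\Omega$ and $|t-\theta|\ge1$, then $P((t-\theta)/\Lambda)\le1-1/(2\Lambda^2)$, so $W(t)\le4\Lambda^2/h^2\le\rho$.

A polynomial of degree at most $k$ that is bounded by 1 on $[-1,1]$ is bounded by $(2|y|)^k$ for $|y|\ge1$ (Chebyshev; see [3]). Applied on $[U-\Lambda,U+\Lambda]$, this gives $|W(S)|\le(2|V|/\Lambda)^k$ whenever $|V|>\Lambda$. Together with (8) and (9), we obtain
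$$\mathbb E[W(S)^2]\le C_0\rho+\rho+\rho=\varepsilon/2 .$$

**Step 5: all thresholds.** Let $Y$ have the same first $2k$ moments as $S$. By (2), their distribution functions differ by at most $\varepsilon/2$ on $\Omega$.

Any other $\theta$ lies in an interval $(a,b)$ disjoint from $\Omega$, with $a,b\in\Omega\cup\{\pm\infty\}$. By (8) and (9),
$$\Pr[a<S\le b]\le\Pr[|V|>\Lambda]+\Pr[S=b]\le\rho+C_0\rho\le\varepsilon/2 .$$
By monotonicity, the distribution functions differ by at most $\varepsilon$ at $\theta$.

Thus $K_\varepsilon\le2Dh$. This is $(d+m)^{O(d+m)}$ in case (a) and $\sqrt n\,d^{O(d)}$ in case (b). ∎

### A.5 Proof of Proposition 4

Let $\mu$ be the distribution of $g(\mathbf X)$, and put
$$\mu'=\mu+\frac{\omega}{2N}\sum_{0\le t<N/2}\nu_t .$$
Then $\mu'$ has total mass 1 and the same first $k$ moments as $\mu$.

We have $\mu(\{t\})\ge\omega/N$ for each $t$ in the sum. If every $\nu_t$ were exactly $\delta_{N-1}-\delta_t$, each atom of $\mu$ would therefore keep at least half of its mass, which is at least $2^{-n-1}$. The errors have total absolute mass at most $\omega4^{-n}/4$. So $\mu'$ is a probability distribution on the range of $g$, and it is the score distribution of some $p'$.

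Shifting the score by $(N-1)/2$ preserves the equality of moments. For the shifted score, the expected prediction under $p'$ exceeds that under $p$ by at least
$$\frac\omega4\Big(\sigma(3/2)-\frac12-4^{-n}\Big)\ge\frac\omega{16}.\qquad∎$$

### A.6 Proof of Theorem 2

For even $q\ge10$, set
$$L=2^{q-1},\qquad B=2^{q/2-1},\qquad b=2L^2,\qquad N=L^L,$$
$$n=10L+\log_2N,\qquad H=4\cdot8^n(2N)^{2b}.$$
Note that $b<B^5$.

**The score.** There are $10L$ features $X_{y,i}$, indexed by $y\subseteq[q]$ and $0\le i\le4$. The other $\log_2N$ features are the binary digits of a number $Z\in\{0,\dots,N-1\}$.

Choose distinct sets $T_1,\dots,T_L\subseteq[q]$ of size at least $q/2$, in order of non-decreasing size. Define
$$\phi(y)=\sum_{i=0}^4B^iX_{y,i},\qquad\hat\phi(T)=\sum_{y\subseteq T}(-1)^{|T\setminus y|}\phi(y),\qquad g=Z+\sum_{j=1}^LH^j\,\hat\phi(T_j).$$
The score $g$ is linear, and its weights have $O(L\log H)=O(n^4)$ bits. We always have $|\hat\phi(T)|\le2^qB^5\le L^4$. With probability $\omega=2^{-10L}$ all $X_{y,i}$ vanish, and then $g=Z$ is uniform.

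**The clusters.** Fix $1\le j\le L$ and an integer $1\le c\le b$. Write $c=\sum_{i=0}^4c_iB^i$ with $0\le c_i<B$. There are $2^{|T_j|-1}\ge B$ sets $y\subseteq T_j$ with $|T_j\setminus y|$ even. Let $\mathcal A_i$ consist of $c_i$ of them, and set $X_{y,i}=1$ exactly when $y\cap T_j\in\mathcal A_i$.

Then $\hat\phi(T_j)=c$. For $j'>j$, the set $T_{j'}$ contains an element outside $T_j$. Toggling that element does not change $\phi$, so $\hat\phi(T_{j'})=0$.

Put $a_j=L^{j-1}$. Letting $Z$ range over $\{0,\dots,a_j-1\}$ gives $a_j$ consecutive integers in the range of $g$. They are all within $2L^4H^{j-1}+a_j\le H^j/4$ of $cH^j$. We call them the *nodes* of cluster $(j,c)$, at *level* $j$.

Fix an integer $0\le t<N/2$, and add $t$ and $N-1$ as nodes at level 0. All nodes at level $j\ge0$ lie in $[0,NH^j]$, and for $j\ge1$ they are at least $\frac34H^j$. The nodes are distinct, and there are at least $L^L+2$ of them.

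**The signed measure.** For a node $u$, let $\Pi(u)=\prod_{v\ne u}(u-v)$, where $v$ ranges over the nodes. Put
$$\nu_t=-\sum_u\frac{\Pi(t)}{\Pi(u)}\,\delta_u .$$
This is a multiple of the divided difference on the nodes, so it annihilates polynomials of degree at most $L^L$. Its coefficient at $t$ is $-1$.

Let $u$ have level $j\ge1$. We bound
$$\left|\frac{\Pi(u)}{\Pi(t)}\right|=\prod_{v\ne u,t}\frac{|u-v|}{|t-v|}$$
from below, one factor at a time:

| Position of $v$ | Lower bound on the factor | Number of such $v$ |
|---|---|---|
| level below $j$ | $H/(2N)$ | $1$ if $j=1$; at least $ba_{j-1}=2La_j$ if $j\ge2$ |
| the cluster of $u$ | $H^{-j}/(2N)$ | $a_j-1$ |
| another cluster at level $j$ | $1/(2N)$ | $(b-1)a_j$ |
| level $i>j$ | $1-2NH^{j-i}$ | $bL^{i-j}a_j$ |

The first three rows contain at most $2ba_j$ nodes. The total exponent of $H$ in these rows is $1=a_1$ if $j=1$, and at least $(2L-j)a_j\ge a_j$ otherwise. The product over the last row is at least
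$$\Big(1-2Nb\sum_{e\ge1}(L/H)^e\Big)^{a_j}\ge2^{-a_j}.$$
Hence
$$\left|\frac{\Pi(u)}{\Pi(t)}\right|\ge\left(\frac{H}{2(2N)^{2b}}\right)^{a_j}\ge2\cdot8^n .$$

There are at most $2^n$ nodes. So the coefficients of $\nu_t$ at positive levels have total absolute value at most $4^{-n}/2$. All coefficients sum to zero, so the one at $N-1$ is within $4^{-n}/2$ of 1.

Proposition 4 now gives an $L^L$-twin whose expected prediction differs by at least $2^{-10L-4}$. Choosing the largest admissible $L$ with $10L+4<d$ gives $L=\Theta(d)$ and proves the theorem. ∎

### A.7 Proof of Theorem 3

**(a)** Let $N=2^{n-1}$ and $H=2^{4n+1}$. Use features $X_0,\dots,X_{n-1}$, and let $Z\in\{0,\dots,N-1\}$ have binary digits $X_1,\dots,X_{n-1}$. Put
$$g=(1-X_0)\,Z+X_0\,H\,(Z-N/2).$$
An OR gate that uses $X_0$ to select one of two linear circuits computes $g$. This is an RC of size $O(n)$. Given $X_0=0$, the score is uniform on $\{0,\dots,N-1\}$.

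Let $r=N/2-1$. The range of $g$ contains $Hi$ for all integers $|i|\le r$. Let $L_i$ be the Lagrange basis polynomials for the points $-r,\dots,r$. For $i\ne0$ and $0\le\tau\le1/2$,
$$|L_i(\tau)|=\frac{\tau\prod_{j=1}^r(j^2-\tau^2)}{|\tau-i|\,(r+i)!\,(r-i)!}\le2\tau .$$

For an integer $0\le t<N$, the measure $\lambda_t=\delta_t-\sum_iL_i(t/H)\,\delta_{Hi}$ annihilates polynomials of degree at most $2r=2^{n-1}-2$. Since $\sum_iL_i=1$, we have
$$\|\lambda_t-(\delta_t-\delta_0)\|_1\le4N^2/H=4^{-n}/2 .$$
Apply Proposition 4 with $\nu_t=\lambda_{N-1}-\lambda_t$ and $\omega=1/2$.

**(b)** The score in (a) is linear in the $2n-1$ features $X_0$, $X_0X_i$ and $(1-X_0)X_i$, where $1\le i<n$. Given $X_0$, these features are independent, and each is uniform or constant. Push both distributions from (a) forward to these features.

**(c)** Let $k=\lfloor\sqrt n/120\rfloor$ and $\tau=1/(40k)$, so that $3/\sqrt n\le\tau\le1/40$. Let $P$ have degree at most $k$, and write $\|P\|_\infty$ for its maximum absolute value on $[\frac14,\frac34]$. Bernstein's inequality [3] gives
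$$|P'(x)|\le\frac{k\|P\|_\infty}{\sqrt{(x-\frac14)(\frac34-x)}}\le5k\|P\|_\infty\qquad\text{for }|x-\tfrac12|\le\tau .$$
So $|P(\frac12+\tau)-P(\frac12-\tau)|\le\|P\|_\infty/4$.

By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $[\frac14,\frac34]$ with $\|\nu\|_1\le1/4$ that agrees with $\delta_{1/2+\tau}-\delta_{1/2-\tau}$ on these polynomials. Its two parts have the same mass $w\le1/8$. The probability measures
$$\frac{\delta_{1/2+\tau}+\nu^-}{1+w}\qquad\text{and}\qquad\frac{\delta_{1/2-\tau}+\nu^+}{1+w}$$
therefore have the same first $k$ moments.

Draw a bias from either measure, and then draw $n$ independent bits with that bias. Both resulting distributions are $\frac14$-noisy. They are $k$-twins, because the conditional $j$-th moment of $g$ is a polynomial of degree at most $j$ in the bias.

At bias $\frac12+\tau$, the score has mean at least $3\sqrt n$ and variance at most $n/4$. By Chebyshev's inequality it is at least $\sqrt n$ with probability at least $15/16$, so the expected prediction is at least $0.9$. By symmetry, it is at most $0.1$ at bias $\frac12-\tau$. The two expected predictions thus differ by at least $(0.8-w)/(1+w)\ge0.6$. ∎
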